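# A weighted Goldman–Tucker theorem for SDP: limits of central paths and exact error bounds without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider dual pairs of semidefinite programs that have optimal solutions and no duality gap. Strict complementarity is not assumed. We prove that there is exactly one symmetric matrix $\Lambda$, with $0\preceq\Lambda\preceq I$, for which two explicit linear matrix inequalities, formed from the leading terms of the constraints with respect to $\Lambda$, are strictly feasible. This matrix is a projector if and only if strict complementarity holds.

The central path is of exact order $\nu^{\Lambda}$, and its limit minimizes an explicit self-concordant function over the optimal set. When both problems are strictly feasible, the limit of the feasible central path is the analytic center of the optimal set for a logarithmically homogeneous barrier with parameter $\operatorname{tr}(I-\Lambda)$. We also characterize the limits of the weighted paths $X^{1/2}SX^{1/2}=\nu W$ for $W$ in the usual cone around the identity, and we determine the exact exponent in the Hölderian error bound of each instance. Finally, we show that a weighted form of facial reduction, performed in exact arithmetic, finds $\Lambda$ in finitely many, possibly exponentially many, steps.

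**Key words:** Semidefinite programming, strict complementarity, central path, analytic center, error bound, facial reduction.

**AMS subject classification:** 90C22, 90C25, 90C31, 90C51

## 1 Introduction

Given $C\in\mathcal S^n$, $b\in\Re^m$ and a linear map $\mathcal A:\mathcal S^n\to\Re^m$, where $\mathcal S^n$ is the space of real symmetric matrices of order $n$, we study the semidefinite programming (SDP) problems

$$(P)\qquad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},$$

$$(D)\qquad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

For a weight $W\succ0$ and perturbations $\Delta b$ and $\Delta C$, the weighted central path consists of the solutions, for $\nu\in(0,1]$, of

$$\mathcal AX=b+\nu\Delta b,\qquad \mathcal A^*y+S=C+\nu\Delta C,\qquad X^{1/2}SX^{1/2}=\nu W,\qquad X,S\succ0. \tag{1}$$

The choice $W=I$ gives the central path. Our aim is to determine where these paths end and how nearly optimal points approach the optimal set, assuming only that $(P)$ and $(D)$ have optimal solutions with the same value.

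In linear programming, the answers rest on the Goldman–Tucker theorem [8], which provides a strictly complementary solution. An SDP may have none. When it has one, the feasible central path converges to the analytic center of the optimal set [14] and is analytic at $\nu=0$ [10]. Under the same hypothesis, Preiß and Stoer [20] analyzed the weighted paths of the map $(XS+SX)/2$. Lu and Monteiro [13] characterized the limits of the paths (1) and derived an error bound, and they pointed to the removal of strict complementarity as a difficult open problem.

Without strict complementarity, the central path still converges to a maximally complementary solution [7, 11], but Halická, de Klerk and Roos [11] showed that the limit need not be the analytic center. Partial descriptions of the limit appear in [12, 21]. Da Cruz Neto, Ferreira and Monteiro [6] treated the class of problems for which the degenerate blocks of the path are $\mathcal O(\sqrt\nu)$. For general problems, Basu and Mohammad-Nezhad [2, 3] bounded the worst-case convergence rate and studied reparametrizations that restore analyticity. Ramification of weighted paths and its use for superlinear convergence are studied in [15].

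The general error bound is due to Sturm [24]. Its Hölder exponent is $2^{-d}$, where $d$ is the singularity degree, and the true exponent of an instance may be larger. The relation between errors, singularity degree and central paths is investigated in [18, 22]. To our knowledge, no characterization in terms of the data, valid for every instance, was available either for the limit of the central path or for the true exponent.

We obtain both from an extension of the Goldman–Tucker theorem. The usual partition assigns the exponent $0$ to the range of a primal solution and the exponent $1$ to the range of a dual solution. We allow any exponents in $[0,1]$ and collect them in a symmetric matrix $\Lambda$. Each $\Lambda$ orders the entries of a matrix by weight, and keeping only the leading terms of the constraints produces a primal and a dual linear matrix inequality. Theorem 3.1 states that exactly one $\Lambda$ makes both strictly feasible. A candidate for $\Lambda$ is therefore certified by two positive definite matrices, with no reference to any path.

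Several ingredients come from earlier work. Rescaling followed by the implicit function theorem is the method of [23, 13, 6], and our leading-term spaces extend the three-level echelon form of [13, Lemma 3.5]. The fact that the central path dominates all points with a comparable gap also underlies the tropical central path of [1]. Hierarchies of exponents connected with facial reduction appear in [19]. The canonical weight filtrations of [9], which describe the asymptotics of certain gradient flows, are an analogue in another field.

Section 2 contains the assumptions and basic estimates. Section 3 proves the existence and uniqueness of $\Lambda$. Section 4 characterizes the limits of the paths, Section 5 derives the error bounds, and Section 6 shows how to compute $\Lambda$. Section 7 contains final remarks.

### 1.1 Notation

We write $X\bullet Y=\operatorname{tr}(X^TY)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For $\Lambda\in\mathcal S^n$ and $\nu>0$, let $\nu^\Lambda=\exp(\Lambda\log\nu)$. The letter $c$ denotes positive constants that do not depend on $\nu$ and may change from one occurrence to the next.

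For positive definite matrix functions, $F(\nu)=\Theta(G(\nu))$ means that $c^{-1}G(\nu)\preceq F(\nu)\preceq cG(\nu)$ for all small $\nu>0$. The logarithm is operator monotone, so $\nu^{\Gamma}=\Theta(\nu^\Lambda)$ forces $(\Gamma-\Lambda)\log\nu$ to be bounded. Hence

$$\nu^{\Gamma}=\Theta(\nu^\Lambda)\quad\Longrightarrow\quad\Gamma=\Lambda. \tag{2}$$

## 2 Preliminaries

Let $\mathcal L=\ker\mathcal A$, so that $\mathcal L^\perp=\operatorname{Im}\mathcal A^*$. We suppress $y$ and call $S$ dual feasible if $S\succeq0$ and $S\in C+\mathcal L^\perp$. The following assumptions apply to all results of the paper.

**A.1** The map $\mathcal A$ is onto.

**A.2** There are a primal feasible $\bar X$ and a dual feasible $\bar S$ with $\bar X\bullet\bar S=0$.

**A.3** There are $X^0,S^0\succ0$ with $\mathcal AX^0=b+\Delta b$ and $S^0\in C+\Delta C+\mathcal L^\perp$.

Only A.2 restricts the problem. Assumption A.1 is a normalization, and A.3 specifies the allowed perturbations. One may take $\Delta b=0$ and $\Delta C=0$ when both problems are strictly feasible. We denote the optimal value by $v^*$ and the optimal sets by $\mathcal F_P^*$ and $\mathcal F_D^*$. Any pair of optimal solutions can serve as $(\bar X,\bar S)$.

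For $\nu\in(0,1]$, the affine spaces

$$\mathcal P_\nu=\{X:\mathcal AX=b+\nu\Delta b\},\qquad \mathcal D_\nu=C+\nu\Delta C+\mathcal L^\perp$$

contain the positive definite matrices

$$\hat X_\nu=(1-\nu)\bar X+\nu X^0,\qquad \hat S_\nu=(1-\nu)\bar S+\nu S^0.$$

Let $\mathcal W=\{W\succ0:\|W-\mu I\|<\mu/\sqrt2\text{ for some }\mu>0\}$. The next result is Theorem 1(b) of Monteiro and Zanjácomo [16], applied as in [13, Proposition 2.1]. It requires only that $\mathcal P_\nu$ and $\mathcal D_\nu$ contain positive definite matrices.

**Proposition 2.1** *For every $W\in\mathcal W$ and $\nu\in(0,1]$, system (1) has a unique solution $(X_W(\nu),S_W(\nu))$.*

We omit the subscript when $W=I$. Thus $S(\nu)=\nu X(\nu)^{-1}$.

**Lemma 2.2** *If $X\in\mathcal P_\nu$ and $S\in\mathcal D_\nu$ are positive semidefinite and $X\bullet S\le\kappa\nu$, then*

$$X\preceq(n+\kappa)X(\nu),\qquad S\preceq(n+\kappa)S(\nu).$$

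*Proof.* Expanding $(X-X(\nu))\bullet(S-S(\nu))=0$ and dividing by $\nu$ gives

$$X\bullet X(\nu)^{-1}+S\bullet S(\nu)^{-1}\le n+\kappa .$$

The first term is the trace of the positive semidefinite matrix $X(\nu)^{-1/2}XX(\nu)^{-1/2}$, and so bounds its largest eigenvalue. The second term is treated in the same way. ∎

**Lemma 2.3** *For $\nu\in(0,1/2]$, we have:*

*i) $c^{-1}\nu I\preceq X(\nu)\preceq cI$;*

*ii) $\bar X\preceq cX(\nu)$ and $\bar S\preceq cS(\nu)$;*

*iii) $X(\nu/2)\preceq cX(\nu)$.*

*Proof.* By A.2, $\hat X_\nu\bullet\hat S_\nu=\mathcal O(\nu)$. Lemma 2.2 gives $\hat X_\nu\preceq cX(\nu)$ and $\hat S_\nu\preceq cS(\nu)$, which proves ii). These inequalities also give $\nu X^0\preceq cX(\nu)$ and $S^0\preceq cX(\nu)^{-1}$, which proves i). In particular, both $X(\nu)$ and $S(\nu)$ are bounded.

For iii), let $\theta=\nu/(2-\nu)\le\nu$. Then

$$(1-\theta)X(\nu/2)+\theta X^0\in\mathcal P_\nu,\qquad (1-\theta)S(\nu/2)+\theta S^0\in\mathcal D_\nu .$$

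The inner product of these matrices is $\mathcal O(\nu)$, so Lemma 2.2 applies again. ∎

The function $X(\nu)$ is semialgebraic and bounded near $0$, and therefore has a convergent Puiseux expansion there (see [4] and [3]). We use this fact in the following form.

**Proposition 2.4** *There is an integer $p\ge1$ such that $t\mapsto X(t^p)$ extends analytically to $t=0$.*

## 3 The exponent matrix of an SDP

An *exponent matrix* is a matrix $\Lambda\in\mathcal S^n$ with $0\preceq\Lambda\preceq I$. Let $E_a=\ker(\Lambda-aI)$, and let $P_a$ be the orthogonal projector onto $E_a$. The *component of weight $w$* of $Z\in\mathcal S^n$ is

$$Z_{[w]}=\sum_{a+a'=2w}P_aZP_{a'} .$$

If $\Lambda=\operatorname{diag}(a_1,\dots,a_n)$, this means that entry $(i,j)$ has weight $(a_i+a_j)/2$. The spaces $\mathcal H_w=\{Z:Z=Z_{[w]}\}$ form an orthogonal decomposition of $\mathcal S^n$. Note that $Z_{[0]}=P_0ZP_0$ and $Z_{[1]}=P_1ZP_1$.

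We take leading terms from the top in $\mathcal L$ and from the bottom in $\mathcal L^\perp$:

$$\mathcal L_w=\{Z_{[w]}:\ Z\in\mathcal L,\ Z_{[w']}=0\text{ for all }w'>w\},$$

$$\mathcal M_w=\{Z_{[w]}:\ Z\in\mathcal L^\perp,\ Z_{[w']}=0\text{ for all }w'<w\}.$$

Given $\Lambda$, these spaces are obtained by Gaussian elimination.

**Definition 1** *An exponent matrix $\Lambda$ is primal admissible if some $Z\succ0$ satisfies*

$$\mathcal AZ_{[0]}=b,\qquad Z_{[w]}\in\mathcal L_w\quad(0<w<1). \tag{3}$$

*It is dual admissible if some $Z\succ0$ satisfies*

$$Z_{[1]}\in C+\mathcal L^\perp,\qquad Z_{[w]}\in\mathcal M_w\quad(0<w<1). \tag{4}$$

If $\Lambda$ is a projector, one may take $Z_{[1/2]}=0$. The two conditions then say that there are primal and dual feasible points with ranges $E_0$ and $E_1=E_0^\perp$, which is strict complementarity.

The main theorem follows. We prove it after three auxiliary results.

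**Theorem 3.1** *Under A.1 and A.2, exactly one exponent matrix $\Lambda$ is both primal and dual admissible. It has the following properties:*

*i) for every choice of perturbations satisfying A.3,*

$$X(\nu)=\Theta(\nu^\Lambda),\qquad S(\nu)=\Theta(\nu^{I-\Lambda});$$

*ii) $E_0$ and $E_1$ are the largest ranges of primal and dual optimal solutions, respectively, so strict complementarity holds if and only if $\Lambda$ is a projector;*

*iii) the eigenvalues of $\Lambda$ are rational and have a common denominator $q\le6^{k/2}$, where $k$ is the number of distinct eigenvalues in $(0,1)$.*

Assumption A.2 is necessary for the existence of $\Lambda$, because the components $Z_{[0]}$ in (3) and $Z_{[1]}$ in (4) are feasible and orthogonal to each other.

For the next two lemmas, $\Lambda$ is an arbitrary exponent matrix. Define the scalings

$$\mathcal T_\nu(X)=\nu^{-\Lambda/2}X\nu^{-\Lambda/2}=\sum_w\nu^{-w}X_{[w]},$$

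$$\mathcal T'_\nu(S)=\nu^{-1}\nu^{\Lambda/2}S\nu^{\Lambda/2}=\sum_w\nu^{w-1}S_{[w]}.$$

They satisfy $\mathcal T_\nu(X)\bullet\mathcal T'_\nu(S)=(X\bullet S)/\nu$ and $\mathcal T'_\nu(S(\nu))=\mathcal T_\nu(X(\nu))^{-1}$. Exchanging the primal and dual problems replaces $\Lambda$ by $I-\Lambda$ and $w$ by $1-w$. Every primal statement below therefore has a dual counterpart.

Put $\mathcal L_\Lambda=\bigoplus_w\mathcal L_w$. Choose linear maps $\ell_w:\mathcal L_w\to\mathcal L$ such that $\ell_w(Z)-Z$ has only components of weight less than $w$. In particular, $\ell_0$ is the identity on $\mathcal L_0=\mathcal L\cap\mathcal H_0$. Define

$$R_\nu(Z)=\sum_w\nu^w\ell_w(Z_{[w]}),\qquad Z\in\mathcal L_\Lambda .$$

Let $\delta>0$ be the smallest difference between two distinct numbers among $0$, $1$ and the weights that occur.

**Lemma 3.2** *For $\nu\in(0,1]$, the map $R_\nu:\mathcal L_\Lambda\to\mathcal L$ is a linear bijection, and*

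$$\|\mathcal T_\nu R_\nu(Z)-Z\|\le c\nu^\delta\|Z\|. \tag{5}$$

*Moreover, $\bigoplus_w\mathcal M_w=\mathcal L_\Lambda^\perp$.*

*Proof.* If $Z_{[w]}$ is the highest nonzero component of $Z$, then $\nu^wZ_{[w]}$ is the highest nonzero component of $R_\nu(Z)$. Thus $R_\nu$ is injective. Conversely, the highest nonzero component of an element of $\mathcal L$ lies in some $\mathcal L_w$. Subtracting its image under $\ell_w$ lowers the highest weight, and induction shows that $R_\nu$ is onto. Every term of $\mathcal T_\nu R_\nu(Z)-Z$ carries a factor $\nu^{w-w'}$ with $w'<w$, which gives (5).

Suppose that $Z\in\mathcal L$ has weights at most $w$ and $Z'\in\mathcal L^\perp$ has weights at least $w$. Then $0=Z\bullet Z'=Z_{[w]}\bullet Z'_{[w]}$, so $\mathcal L_w\perp\mathcal M_w$. By the first part and its dual counterpart, $\mathcal L_\Lambda$ and $\bigoplus_w\mathcal M_w$ have the dimensions of $\mathcal L$ and $\mathcal L^\perp$. They are therefore orthogonal complements. ∎

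The limits of the scaled affine spaces will be

$$\tilde{\mathcal P}=\{Z:\ Z\text{ satisfies (3)},\ Z_{[1]}\in X^0_{[1]}+\mathcal L_1\},$$

$$\tilde{\mathcal D}=\{Z:\ Z\text{ satisfies (4)},\ Z_{[0]}\in S^0_{[0]}+\mathcal M_0\}.$$

**Lemma 3.3** *The following statements hold:*

*i) $\Lambda$ is primal admissible if and only if $\tilde{\mathcal P}$ contains a positive definite matrix;*

*ii) if $\tilde{\mathcal P}\ne\emptyset$, then it is a translate of $\mathcal L_\Lambda$, and there are affine bijections $\phi_\nu:\tilde{\mathcal P}\to\m�cal T_\nu(\mathcal P_\nu)$, continuous in $\nu$, with*

$$\|\phi_\nu(Z)-Z\|\le c\nu^\delta(1+\|Z\|);$$

*iii) if $\tilde{\mathcal P}\ne\emptyset$, $\nu_j\downarrow0$, $X_j\in\mathcal P_{\nu_j}$ and $\mathcal T_{\nu_j}(X_j)$ converges, then its limit lies in $\tilde{\mathcal P}$.*

*Proof.* One implication in i) is immediate. For the other, let $Z\succ0$ satisfy (3). The matrix

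$$(1-\theta)Z_{[0]}+\theta Z+\big(X^0_{[1]}-\theta Z_{[1]}\big)$$

belongs to $\tilde{\mathcal P}$ and is positive definite for small $\theta>0$.

For ii), choose $\check X\in\mathcal H_0$ with $\mathcal A\check X=b$. Then

$$\tilde{\mathcal P}=\check X+X^0_{[1]}+\mathcal L_\Lambda,\qquad \mathcal P_\nu=(1-\nu)\check X+\nu X^0+\mathcal L.$$

For $Y\in\mathcal L_\Lambda$, set

$$\phi_\nu(\check X+X^0_{[1]}+Y)=\mathcal T_\nu\big((1-\nu)\check X+\nu X^0+R_\nu(Y)\big).$$

Since $\mathcal T_\nu(\check X)=\check X$ and $\mathcal T_\nu(\nu X^0)=X^0_{[1]}+\mathcal O(\nu^\delta)$, the claim follows from Lemma 3.2.

For iii), write $\mathcal T_{\nu_j}(X_j)=\phi_{\nu_j}(Z_j)$. The estimate in ii) shows first that $Z_j$ is bounded, and then that $Z_j$ has the same limit. ∎

We denote the dual counterpart of $\phi_\nu$ by $\psi_\nu$.

The essential point in the existence proof is that one fixed basis describes the central path at all small scales, although the eigenvectors of $X(\nu)$ move.

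**Proposition 3.4** *There is an exponent matrix $\Lambda$ for which $\tilde X(\nu)=\mathcal T_\nu(X(\nu))$ converges to a positive definite matrix $\tilde X$ as $\nu\downarrow0$.*

*Proof.* By Proposition 2.4 and Lemma 2.3(i), each nonzero $v\in\Re^n$ has numbers $a(v)\in[0,1]$ and $c_v>0$ such that

$$v^TX(\nu)v=(c_v+o(1))\,\nu^{a(v)} .$$

Put $a(0)=\infty$. Since $(v^TX(\nu)v)^{1/2}$ is a norm for each $\nu$, the sets $\{v:a(v)\ge a\}$ and $\{v:a(v)>a\}$ are subspaces. They are nested, so $a(\cdot)$ takes finitely many values.

Let $E_a$ be the orthogonal complement of the second subspace in the first, and put $\Lambda=\sum_aaP_a$. Every nonzero $v\in E_a$ has $a(v)=a$, and hence

$$v^T\tilde X(\nu)v\to c_v>0. \tag{6}$$

Thus the diagonal blocks of the positive definite matrix $\tilde X(\nu)$ are bounded, and so is the whole matrix. In an eigenbasis of $\Lambda$, each entry is a power of $\nu$ times a convergent Puiseux series. Therefore $\tilde X(\nu)$ converges to some $\tilde X\succeq0$.

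Now apply $\mathcal T_\nu$ to the inequality in Lemma 2.3(iii). This gives $2^{-\Lambda/2}\tilde X(\nu/2)2^{-\Lambda/2}\preceq c\tilde X(\nu)$, and in the limit

$$2^{-\Lambda/2}\,\tilde X\,2^{-\Lambda/2}\preceq c\tilde X .$$

It follows that $\ker\tilde X$ is invariant under the symmetric matrix $2^{-\Lambda/2}$. If this kernel were nonzero, it would contain a nonzero vector of some $E_a$, contrary to (6). ∎

*Proof of Theorem 3.1.* Fix any perturbations satisfying A.3, and take $\Lambda$ from Proposition 3.4. Then $X(\nu)=\Theta(\nu^\Lambda)$ and $S(\nu)=\Theta(\nu^{I-\Lambda})$. Letting $\nu\downarrow0$ in Lemma 2.3(ii) yields $\bar X\preceq cP_0$ and $\bar S\preceq cP_1$. As the optimal pair is arbitrary,

$$\mathcal F_P^*\subset\mathcal H_0,\qquad\mathcal F_D^*\subset\mathcal H_1. \tag{7}$$

In particular, $\tilde{\mathcal P}$ and $\tilde{\mathcal D}$ are nonempty. Lemma 3.3(iii) and its dual counterpart give

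$$\tilde X\in\tilde{\mathcal P},\qquad\tilde X^{-1}\in\tilde{\mathcal D}. \tag{8}$$

Hence $\Lambda$ is primal and dual admissible.

Let $\Gamma$ be any exponent matrix that is primal and dual admissible. Apply Lemma 3.3(i),(ii) to $\Gamma$ and undo the scalings. We obtain $X_\nu\in\mathcal P_\nu$ and $S_\nu\in\mathcal D_\nu$ with

$$X_\nu=\Theta(\nu^\Gamma),\qquad S_\nu=\Theta(\nu^{I-\Gamma}).$$

Then $X_\nu\bullet S_\nu=\mathcal O(\nu)$, so Lemma 2.2 gives

$$\nu^\Gamma\preceq cX(\nu),\qquad \nu^{-\Gamma}\preceq cX(\nu)^{-1}.$$

Thus $\nu^\Gamma=\Theta(\nu^\Lambda)$, and $\Gamma=\Lambda$ by (2). Definition 1 does not involve the perturbations, so uniqueness also proves i).

By (8), $\tilde X_{[0]}$ and $(\tilde X^{-1})_{[1]}$ are complementary feasible solutions with ranges $E_0$ and $E_1$. Together with (7), this proves ii).

For iii), let $a_1<\dots<a_k$ be the eigenvalues in $(0,1)$, and put $a_0=0$ and $a_{k+1}=1$. Regard all true identities $a_i+a_j=a_r+a_s$ as linear equations in the unknowns $a_1,\dots,a_k$. If this system had a second solution, it would have others arbitrarily close to the given one. A sufficiently close solution orders the half-sums in the same way and with the same ties. Keeping the eigenspaces fixed, it would leave (3) and (4) unchanged, contradicting uniqueness.

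The system therefore contains a nonsingular $k\times k$ subsystem with integer data. The coefficients of a nontrivial identity are $(1,1,-1,-1)$ or $\pm(2,-1,-1)$, so each row has norm at most $\sqrt6$. Cramer's rule and Hadamard's inequality give $q\le6^{k/2}$. ∎

From now on, $\Lambda$ denotes the matrix of Theorem 3.1, which we call *the exponent matrix of the SDP*. The matrix $\tilde X$ is the limit in Proposition 3.4. By (7),

$$\mathcal F_P^*=\{X\in\mathcal H_0:\ \mathcal AX=b,\ X\succeq0\}. \tag{9}$$

## 4 Limiting behavior of central paths and weighted central paths

### 4.1 The central path

If $E_0=\{0\}$, then $\mathcal F_P^*=\{0\}$ and $X(\nu)\to0$. In this subsection we assume that $E_0\ne\{0\}$.

Let $\mathcal H_0^{++}$ be the cone of matrices in $\mathcal H_0$ that are positive definite on $E_0$. For $X\in\mathcal H_0^{++}$, define

$$\Phi(X)=\inf\left\{\bar S\bullet Z-\log\det Z:\ \begin{array}{l}Z\succ0,\quad Z_{[0]}=X,\\ Z_{[w]}\in\mathcal L_w\quad(0<w<1),\\ Z_{[1]}\in X^0_{[1]}+\mathcal L_1\end{array}\right\}. \tag{10}$$

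If $\Delta b=0$, then $X^0-\bar X\in\mathcal L$, and the last constraint reduces to $Z_{[1]}\in\mathcal L_1$.

**Theorem 4.1** *Under A.1–A.3, the following statements hold:*

*i) $\Phi$ is finite, strictly convex and self-concordant on $\mathcal H_0^{++}$, and it tends to $+\infty$ at the boundary of this cone;*

*ii) $\lim_{\nu\downarrow0}X(\nu)$ is the unique solution of*

$$\min\{\Phi(X)+\Delta C\bullet X:\ X\in\mathcal F_P^*\cap\mathcal H_0^{++}\};$$

*iii) if $\Delta b=0$, then*

$$\Phi(\tau X)=\Phi(X)-\operatorname{tr}(I-\Lambda)\log\tau\qquad(\tau>0);$$

*iv) under strict complementarity, $\Phi(X)=-\log\det(X|_{E_0})$ up to a constant, and the converse holds if $\Delta b=0$.*

*Proof.* For small $\theta>0$, the matrix

$$(X-\theta\tilde X_{[0]})+\theta\tilde X+(1-\theta)X^0_{[1]}$$

is feasible in (10). Put $\tilde S=\tilde X^{-1}$. By (8), $\tilde S_{[w]}\perp\mathcal L_w$ for $0<w<1$, and $\tilde S_{[1]}-\bar S\perp\mathcal L_1$. On matrices satisfying the last two constraints of (10), the objective $f(Z)$ therefore equals

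$$\big[\tilde S\bullet Z-\log\det Z\big]-\tilde S_{[0]}\bullet Z_{[0]}+\text{const}.$$

The expression in brackets has compact sublevel sets in the positive definite cone. Hence (10) has a unique minimizer $Z(X)$, and $\Phi(X)\to+\infty$ as $X$ approaches a boundary point.

By the implicit function theorem, $Z(X)$ is smooth. We use the standard argument for partial minimization (cf. [17]). Let $\mathcal V=\bigoplus_{w>0}\mathcal L_w$. For $h\in\mathcal H_0$, let $H$ be the derivative of $Z(X+th)$ with respect to $t$. Then $H_{[0]}=h$, and the second derivative of $Z(X+th)$ lies in $\mathcal V$.

Optimality says that $Df$ vanishes on $\mathcal V$, and differentiating this condition shows that $D^2f[H,\cdot]$ does as well. Consequently,

$$D^2\Phi[h,h]=D^2f[H,H],\qquad D^3\Phi[h,h,h]=D^3f[H,H,H].$$

Strict convexity and self-concordance pass from $f$ to $\Phi$, which proves i).

We have $\tilde{\mathcal D}=\bar S+S^0_{[0]}+\mathcal L_\Lambda^\perp$. Thus (8) is the optimality condition for $\tilde X$ in the problem

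$$\min\{(\bar S+S^0_{[0]})\bullet Z-\log\det Z:\ Z\in\tilde{\mathcal P},\ Z\succ0\}.$$

Minimizing first with $Z_{[0]}$ fixed and using (9), we find that $\tilde X_{[0]}$ minimizes $\Phi(X)+S^0\bullet X$ over $\mathcal F_P^*\cap\mathcal H_0^{++}$. By A.3, $(S^0-\Delta C)\bullet X$ is constant on $\mathcal F_P^*$. Finally,

$$X(\nu)=\sum_w\nu^w\tilde X(\nu)_{[w]}\to\tilde X_{[0]},$$

which proves ii).

If $\Delta b=0$, the map $Z\mapsto\tau^{(I-\Lambda)/2}Z\tau^{(I-\Lambda)/2}$ sends the feasible set of (10) for $X$ onto the one for $\tau X$. It preserves $\bar S\bullet Z$ and multiplies $\det Z$ by $\tau^{\operatorname{tr}(I-\Lambda)}$. This proves iii).

If $\Lambda$ is a projector, Fischer's inequality shows that the minimizer in (10) has $Z_{[1/2]}=0$. The problem then separates, and the formula in iv) follows. Conversely, that formula and iii) imply $\operatorname{tr}(I-\Lambda)=\dim E_0$, so $\Lambda$ has no eigenvalue in $(0,1)$. ∎

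Exchanging the primal and dual problems gives the corresponding description of $\lim S(\nu)$.

**Example 4.2** The following problem is essentially the counterexample of [11]. Minimize $x_{44}$ subject to

$$X=\begin{pmatrix}1-x_{22}&x_{12}&x_{13}&x_{14}\\x_{12}&x_{22}&-x_{44}/2&-x_{33}/2\\x_{13}&-x_{44}/2&x_{33}&0\\x_{14}&-x_{33}/2&0&x_{44}\end{pmatrix}\succeq0 .$$

Both this problem and its dual are strictly feasible, and we take $\Delta b=0$ and $\Delta C=0$.

For $\Lambda=\operatorname{diag}(0,0,\frac12,1)$, the conditions of intermediate weight in (3) are

$$z_{23}=z_{34}=0,\qquad z_{24}=-z_{33}/2.$$

Those in (4) are $z_{13}=z_{14}=0$ and $z_{24}=z_{33}$. System (3) has the positive definite solution with diagonal $(\frac12,\frac12,1,1)$ and $z_{24}=-\frac12$. System (4) has the one with diagonal $(2,2,1,1)$ and $z_{24}=1$. In both, the remaining entries above the diagonal are zero. Hence $\Lambda$ is the exponent matrix.

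Let $X_B$ be the leading $2\times2$ block. In (10), put $z=z_{33}$ and $s=z_{44}-z^2/(4x_{22})$. The maximum of $\det Z$ over the free entries $z_{13}$ and $z_{14}$ is $sz\det X_B$. The objective becomes

$$s-\log s+\frac{z^2}{4x_{22}}-\log z-\log\det X_B,$$

which is smallest at $s=1$ and $z^2=2x_{22}$. Therefore

$$\Phi(X)=-\log\det X_B-\tfrac12\log x_{22}+\text{const}.$$

This barrier has parameter $5/2$. The central path converges to $\operatorname{diag}(\frac25,\frac35,0,0)$, whereas the ordinary analytic center is $\operatorname{diag}(\frac12,\frac12,0,0)$.

### 4.2 Weighted central paths

Write $U_{aa'}=P_aUP_{a'}$. Let $\mathcal U$ be the space of $n\times n$ matrices with $U_{aa'}=0$ for $a>a'$ and with symmetric diagonal blocks. Let $\mathcal U_{++}$ consist of those whose diagonal blocks are positive definite on the corresponding eigenspaces. The next theorem removes strict complementarity from the characterization in [13, Theorem 3.12].

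**Theorem 4.3** *Under A.1–A.3, for every $W\in\mathcal W$ the system*

$$U^TU=Z,\qquad UZ'U^T=W,\qquad (U,Z,Z')\in\mathcal U_{++}\times\tilde{\mathcal P}\times\tilde{\mathcal D} \tag{11}$$

*has exactly one solution. As $\nu\downarrow0$,*

$$\mathcal T_\nu(X_W(\nu))\to Z,\qquad \mathcal T'_\nu(S_W(\nu))\to Z'.$$

*In particular, the weighted path converges to $(Z_{[0]},Z'_{[1]})$.*

*Proof.* For $U\in\mathcal U$ and $\nu\ge0$, put

$$G_\nu(U)=U+\sum_{a>a'}\nu^{(a-a')/2}(U_{a'a})^T .$$

For $\nu>0$, a matrix $G$ has this form exactly when $G\nu^{\Lambda/2}$ is symmetric.

We first prove existence. Since $X_W(\nu)\bullet S_W(\nu)=\nu\operatorname{tr}W$, Lemma 2.2 and Theorem 3.1(i) show that both scaled paths are bounded. The matrix $G=X_W(\nu)^{1/2}\nu^{-\Lambda/2}$ equals $G_\nu(U)$ for some $U\in\mathcal U_{++}$, and

$$G^TG=\mathcal T_\nu(X_W(\nu)),\qquad G\,\mathcal T'_\nu(S_W(\nu))\,G^T=W .$$

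Hence $G$ is bounded. By Lemma 3.3(iii), an accumulation point satisfies the equations in (11) with $Z\in\tilde{\mathcal P}$, $Z'\in\tilde{\mathcal D}$ and $U\in\mathcal U$. The diagonal blocks of $U$ are positive semidefinite, and $W\succ0$ makes $U$ invertible. Thus $U\in\mathcal U_{++}$.

Next let $(U,Z,Z')$ be any solution of (11). Following [13, Lemmas 3.8 and 3.9], we show that the Jacobian of this square system is nonsingular. Let $(\Delta U,\Delta Z,\Delta Z')\in\mathcal U\times\mathcal L_\Lambda\times\mathcal L_\Lambda^\perp$ be in its kernel. Put $H=\Delta U\,U^{-1}$ and $K=H+H^T$. Then

$$U^{-T}\Delta Z\,U^{-1}=K,\qquad U\Delta Z'\,U^T=-(HW+WH^T).$$

The matrix $H$ is block triangular, and each diagonal block is the product of a symmetric and a positive definite matrix. Its eigenvalues are therefore real, and

$$\|K\|_F^2=2\|H\|_F^2+2\operatorname{tr}(H^2)\ge2\|H\|_F^2.$$

Write $W=\mu(I+F)$ with $\|F\|<1/\sqrt2$. From $\Delta Z\bullet\Delta Z'=0$ we obtain

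$$0=\|K\|_F^2+2K\bullet(HF)\ge(1-\sqrt2\|F\|)\|K\|_F^2 .$$

Thus $K=H=0$, and the kernel is trivial.

Now consider the system

$$G_\nu(U)^TG_\nu(U)=\phi_\nu(Z),\qquad G_\nu(U)\,\psi_\nu(Z')\,G_\nu(U)^T=W .$$

It is polynomial in the unknowns, its coefficients are continuous in $\nu\ge0$, and it reduces to (11) at $\nu=0$. The implicit function theorem gives solutions $(U_\nu,Z_\nu,Z'_\nu)$ that converge to the chosen solution of (11).

The matrix $V_\nu=G_\nu(U_\nu)\nu^{\Lambda/2}$ is symmetric, and $\nu^{-\Lambda/4}V_\nu\nu^{-\Lambda/4}$ converges to the block diagonal part of $U$. Hence $V_\nu\succ0$ for small $\nu$. It follows that

$$X=V_\nu^2,\qquad S=(\mathcal T'_\nu)^{-1}\psi_\nu(Z'_\nu)$$

solve (1). By Proposition 2.1, they equal $X_W(\nu)$ and $S_W(\nu)$, and $V_\nu=X_W(\nu)^{1/2}$. Every solution of (11) is therefore the limit of the same scaled path. This proves both convergence and uniqueness. ∎

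## 5 Error bound analysis

For $X\in\mathcal S^n$, define the residual

$$r(X)=\|\mathcal AX-b\|+|C\bullet X-v^*|+\max\{0,-\lambda_{\min}(X)\}.$$

It is convex and vanishes exactly on $\mathcal F_P^*$. Let

$$\gamma=\min\big(\{w>0:\mathcal L_w\ne\{0\}\}\cup\{1\}\big).$$

**Theorem 5.1** *Under A.1 and A.2, the following statements hold:*

*i) for every $\rho>0$ there is a constant $c$ such that*

$$\operatorname{dist}(X,\mathcal F_P^*)\le c\,r(X)^\gamma\qquad\text{whenever }\|X\|\le\rho;$$

*ii) if $\gamma<1$, every neighborhood of every optimal solution contains points $Y_\nu$, defined for all small $\nu>0$, with*

$$r(Y_\nu)=\mathcal O(\nu),\qquad \operatorname{dist}(Y_\nu,\mathcal F_P^*)\ge c^{-1}\nu^\gamma.$$

*Thus the error bound is either Lipschitzian, or $\gamma$ is its best exponent at every optimal solution.*

*Proof.* Fix perturbations satisfying A.3. In i), the distance is bounded, so it suffices to consider small $\epsilon=r(X)>0$. Let $X_1$ be the orthogonal projection of $X$ onto $\{X':\mathcal AX'=b\}$. Then

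$$\|X_1-X\|\le c\epsilon,\qquad X_1\succeq-c\epsilon I,\qquad \bar S\bullet X_1=C\bullet X_1-v^*\le c\epsilon .$$

Take $\nu$ to be a sufficiently large fixed multiple of $\epsilon$. The matrix $X_2=(1-\nu)X_1+\nu X^0$ is then positive semidefinite, lies in $\mathcal P_\nu$, and satisfies $X_2\bullet\hat S_\nu=\mathcal O(\nu)$. By Lemma 2.2 and Theorem 3.1(i), $\mathcal T_\nu(X_2)$ is bounded uniformly in $X$.

Write $X_2=\hat X_\nu+R_\nu(Z)$ with $Z\in\mathcal L_\Lambda$. Since $\mathcal T_\nu(\hat X_\nu)$ is bounded, (5) shows that $Z$ is bounded. The definition of $\gamma$ then gives $R_\nu(Z)=Z_{[0]}+\mathcal O(\nu^\gamma)$. Hence $Y=\bar X+Z_{[0]}$ satisfies

$$Y\in\mathcal H_0,\qquad\mathcal AY=b,\qquad\|Y-X\|=\mathcal O(\nu^\gamma),\qquad Y\succeq-c\nu^\gamma P_0 .$$

The optimal solution $\tilde X_{[0]}$ is positive definite on $E_0$. For some $\theta=\mathcal O(\nu^\gamma)$, the matrix $(1-\theta)Y+\theta\tilde X_{[0]}$ is therefore positive semidefinite. By (9) it is optimal, which proves i).

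For ii), note that $0<\gamma<1$ and $\mathcal L_\gamma\ne\{0\}$. Perturbing $\tilde X$ if necessary, choose a positive definite $Z\in\tilde{\mathcal P}$ with $Z_{[\gamma]}\ne0$. For small $\nu$, the matrices $X_\nu=\mathcal T_\nu^{-1}\phi_\nu(Z)$ are bounded and positive definite. They satisfy $\mathcal AX_\nu-b=\nu\Delta b$ and $\bar S\bullet X_\nu=\mathcal O(\nu)$, so $r(X_\nu)=\mathcal O(\nu)$.

Let $\bar X$ be the given optimal solution, and put $Y_\nu=(1-\theta)\bar X+\theta X_\nu$. A small fixed $\theta>0$ places these points in the given neighborhood, and convexity gives $r(Y_\nu)=\mathcal O(\nu)$. Moreover,

$$(Y_\nu)_{[\gamma]}=\theta\nu^\gamma\big(Z_{[\gamma]}+o(1)\big).$$

By (7), this component vanishes for every optimal solution. The lower bound follows. ∎

When $C=0$, Assumption A.2 asks only for primal feasibility. Theorem 5.1 thus applies to every feasible linear matrix inequality, with no constraint qualification.

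**Example 5.2** Take $C=0$ and the constraint

$$\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\oplus\begin{pmatrix}x_1&x_2\\x_2&0\end{pmatrix}\succeq0 .$$

For $\Lambda=\operatorname{diag}(0,\frac23,\frac13,1)$, the coefficient matrices of $x_1$ and $x_2$ have weights $\frac13$ and $\frac23$. Conditions (3) and (4) hold, respectively, for the positive definite matrices

$$\begin{pmatrix}1&1\\1&2\end{pmatrix}\oplus\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\oplus\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.$$

These two matrices certify that the exact exponent is $1/3$.

The larger weights describe the rest of the shape of the nearly optimal sets.

**Theorem 5.3** *Assume A.1, that $(P)$ and $(D)$ are strictly feasible, and that $\mathcal L\ne\{0\}$. Let*

$$\mathcal F_\nu=\{X\succeq0:\ \mathcal AX=b,\ C\bullet X\le v^*+\nu\}.$$

*As $\nu\downarrow0$, the sets $\mathcal K_\nu=R_\nu^{-1}(\mathcal F_\nu-\bar X)$ converge in the Hausdorff metric to*

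$$\mathcal K=\{Z\in\mathcal L_\Lambda:\ \bar X+Z\succeq0,\ \bar S\bullet Z\le1\},$$

*which is compact and has nonempty interior in $\mathcal L_\Lambda$. Consequently, the $(\dim\mathcal L)$-dimensional volume of $\mathcal F_\nu$ is $(c+o(1))\,\nu^{\sum_ww\dim\mathcal L_w}$ for some $c>0$.*

*Proof.* Take $\Delta b=0$ and $\Delta C=0$. Since $\bar S\bullet R_\nu(Z)=\nu\,\bar S\bullet Z$, we have

$$\mathcal K_\nu=\{Z\in\mathcal L_\Lambda:\ \bar X+\mathcal T_\nu R_\nu(Z)\succeq0,\ \bar S\bullet Z\le1\}.$$

Lemma 2.2 with $S=\bar S$, together with (5), shows that these sets are uniformly bounded for small $\nu$. By (5), their accumulation points lie in $\mathcal K$.

For small $\theta>0$, the point $\theta(\tilde X-\bar X)\in\mathcal L_\Lambda$ satisfies both inequalities defining $\mathcal K$ strictly. The points of $\mathcal K$ with $\bar X+Z\succ0$ are therefore dense in $\mathcal K$, and each of them lies in $\mathcal K_\nu$ for all small $\nu$. This proves compactness and convergence.

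Volume is continuous on convex bodies, and $R_\nu$ multiplies it by a constant times $\nu^{\sum_ww\dim\mathcal L_w}$. The last assertion follows. ∎

## 6 Computation of the exponent matrix

Facial reduction [5] removes the directions on which every feasible matrix vanishes. The following procedure instead raises their exponents by a small amount. It works in exact arithmetic, and its input is an integer $q\ge1$ and any dual optimal solution $\bar S$.

**Weighted facial reduction.** Let $\Gamma$ be the orthogonal projector onto the range of $\bar S$, and repeat these steps.

1. Let $\mathcal C(\Gamma)$ be the set of $Z\succeq0$ that satisfy (3), with weights and leading terms taken with respect to $\Gamma$. If this set is empty, stop without output.
2. Let $K$ be the range of an element of $\mathcal C(\Gamma)$ of maximal rank. If $K=\Re^n$, return $\Gamma$.
3. Add to $\Gamma$ the matrix $1/q$ times the orthogonal projector onto $K^\perp$.

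**Theorem 6.1** *Under A.1 and A.2, step 3 is executed at most $nq$ times. If the eigenvalues of $q\Lambda$ are integers, the procedure returns $\Lambda$.*

*Proof.* By convexity, $K$ contains the range of every element of $\mathcal C(\Gamma)$. This set is preserved by $Z\mapsto2^{\Gamma/2}Z2^{\Gamma/2}$, so $K$ is invariant under $\Gamma$. It is also preserved by adding $P_1(\Gamma)$, so $K\supset E_1(\Gamma)$. The eigenvalues of $\Gamma$ therefore remain multiples of $1/q$ in $[0,1]$, and the range of $\bar S$ remains inside $E_1(\Gamma)$. Each update raises $\operatorname{tr}\Gamma$ by at least $1/q$. This proves the first claim.

Suppose that $q\Lambda$ has integer eigenvalues. We show that, throughout the procedure,

$$E_a(\Lambda)\subset\bigoplus_{a'\le a}E_{a'}(\Gamma)\qquad\text{for all }a. \tag{12}$$

Initially this follows from (7). Whenever (12) holds, we have

$$\nu^{-\Gamma/2}\nu^{\Lambda/2}\to Q:=\sum_aP_a(\Gamma)P_a(\Lambda), \tag{13}$$

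and hence $\nu^{-\Gamma/2}X(\nu)\nu^{-\Gamma/2}\to Q\tilde XQ^T$. By (12), $\bar X$ has weight zero with respect to $\Gamma$. Lemma 3.3(iii) thus applies to $\Gamma$ and gives $Q\tilde XQ^T\in\mathcal C(\Gamma)$. In particular, the procedure does not stop in step 1. Since $\tilde X\succ0$, the range of $Q$ lies in $K$.

For $v\in E_a(\Lambda)$, the component $P_a(\Gamma)v=Qv$ therefore keeps its eigenvalue in step 3. The other components of $v$ have eigenvalues at most $a-1/q$ before the update, and at most $a$ afterwards. Thus (12) is preserved.

The returned matrix $\Gamma$ is primal admissible. Lemma 3.3 provides $X_\nu\in\mathcal P_\nu$ with $X_\nu=\Theta(\nu^\Gamma)$. The range of $\bar S$ lies in $E_1(\Gamma)$, so $X_\nu\bullet\hat S_\nu=\mathcal O(\nu)$. Lemma 2.2 now gives $\nu^\Gamma\preceq c\nu^\Lambda$. The reverse inequality follows from (13), and (2) gives $\Gamma=\Lambda$. ∎

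No prior knowledge of $q$ is needed. Run the procedure for $q=1,2,\dots$ and test each output for dual admissibility. By Theorems 3.1 and 6.1, some $q\le6^{n/2}$ passes the test, and any output that passes equals $\Lambda$.

## 7 Concluding remarks

For an SDP with optimal solutions and no duality gap, the exponent matrix refines the optimal partition by splitting its degenerate part into eigenspaces with rational exponents. Strict feasibility of (3) and (4) then supplies what strict complementarity supplied in earlier analyses: a nonsingular limiting system, a barrier on the optimal set, and a sharp error bound.

The results have two limitations. The constants depend on the instance, and we have not estimated how small $\nu$ must be for the limiting behavior to appear. Also, our bound on the number of weighted facial reduction steps is exponential in $n$. We do not know whether polynomially many subproblems of the same size suffice to find $\Lambda$.

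## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[2] S. Basu and A. Mohammad-Nezhad, *On the central path of semidefinite optimization: degree and worst-case convergence rate*, arXiv:2105.06630.

[3] ——, *On the complexity of analyticity in semi-definite optimization*, arXiv:2301.06257.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] J. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications, 83 (1981), pp. 495–530.

[6] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro, *Asymptotic behavior of the central path for a special class of degenerate SDP problems*, Mathematical Programming, 103 (2005), pp. 487–514.

[7] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 871–886.

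[8] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53–97.

[9] F. Haiden, L. Katzarkov, M. Kontsevich, and P. Pandit, *Semistability, modular lattices, and iterated logarithms*, Journal of Differential Geometry, 123 (2023), pp. 21–66.

[10] M. Halická, *Analyticity of the central path at the boundary point in semidefinite programming*, European Journal of Operational Research, 143 (2002), pp. 311–324.

[11] M. Halická, E. de Klerk, and C. Roos, *On the convergence of the central path in semidefinite optimization*, SIAM Journal on Optimization, 12 (2002), pp. 1090–1099.

[12] ——, *Limiting behavior of the central path in semidefinite optimization*, Optimization Methods and Software, 20 (2005), pp. 99–113.

[13] Z. Lu and R. D. C. Monteiro, *Error bounds and limiting behavior of weighted paths associated with the SDP map $X^{1/2}SX^{1/2}$*, SIAM Journal on Optimization, 15 (2004), pp. 348–374.

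[14] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Superlinear convergence of a symmetric primal-dual path-following algorithm for semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 59–81.

[15] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080.

[16] R. D. C. Monteiro and P. Zanjácomo, *General interior-point maps and existence of weighted paths for nonlinear semidefinite complementarity problems*, Mathematics of Operations Research, 25 (2000), pp. 381–399.

[17] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[18] G. Pataki, *Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors*, arXiv:2607.12942.

[19] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041.

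[20] M. Preiß and J. Stoer, *Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems*, Mathematical Programming, 99 (2004), pp. 499–520.

[21] G. Sporre and A. Forsgren, *Characterization of the limit point of the central path in semidefinite programming*, Technical Report TRITA-MAT-2002-OS12, Royal Institute of Technology, Stockholm, 2002.

[22] S. Sremac, H. J. Woerdeman, and H. Wolkowicz, *Error bounds and singularity degree in semidefinite programming*, arXiv:1908.04357.

[23] J. Stoer and M. Wechs, *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming, 83 (1998).

[24] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000), pp. 1228–1248.
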